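\documentclass[10pt,a4paper]{scrartcl}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{examp}[thm]{Example}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\id}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spc}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\newcommand{\Dto}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\Pto}{\overset{\mathrm{P}}{\longrightarrow}}

\title{\LARGE Limit laws of random-weight sequential Monte Carlo methods}
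\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the error of a sequential Monte Carlo method with positive, unbiased random weights has a limit law.
The normalisation is arbitrary, and the quantity of interest is only assumed to be integrable.
The criterion is necessary and sufficient, and it is expressed through a nonlinear recursion that replaces the recursion for the asymptotic variance.
It yields stable limits for heavy-tailed weights, Gaussian limits at non-standard rates, and a converse to the central limit theorem.
We also prove that the error, divided by its single-run standard error, is asymptotically standard normal exactly when the estimator is asymptotically normal at some rate.
Single-run confidence intervals are constructed that remain valid for stable limits of index greater than one.
Examples show that adding up the contributions of the individual steps, as in the finite-variance theory, can predict the wrong rate of convergence.
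\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) method carries a population of $H$ particles through a sequence of distributions by repeatedly moving, weighting and resampling them.
In many applications the weights cannot be evaluated and are replaced by unbiased estimates.
Examples are the filtering of diffusions \cite{fearnhead} and the reverse mapping of coarse-grained models in statistical physics, which motivated the work of Rohrbach and Jack \cite{rj}.
Those authors show that the random-weight algorithm is consistent for every integrable quantity of interest.
Their main result \cite[Theorem 3.2]{rj} is a central limit theorem (CLT) at rate $H^{-1/2}$, under second-moment conditions on the weights and on the quantity of interest.

Estimated weights can be heavy-tailed, and then second moments are infinite, or so large that the CLT does not describe the population sizes in use.
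The algorithm is still consistent, so it is natural to ask for the size and the distribution of its error.
For averages of independent variables, this question is answered by the theory of domains of attraction.
Here we develop the corresponding theory for SMC, under the assumptions that are needed for consistency and no others.

First, we give a necessary and sufficient condition for the error to converge in distribution under an arbitrary normalisation, and we identify the limit (Theorem~\ref{thm:general}).
The CLT of \cite{rj} is a special case.
Second, we evaluate the limit explicitly for heavy-tailed weights.
For the log-normal weight noise considered in \cite{rj}, this locates a transition between stable and Gaussian fluctuations (Corollary~\ref{cor:lognormal}).
Third, we characterise the models in which the usual single-run error bars are valid (Theorem~\ref{thm:student}), and we give confidence intervals that need no knowledge of the rate or of the limit law (Theorem~\ref{thm:sub}).
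Finally, we show by example that the errors of different steps, which are asymptotically independent when the variance is finite, can interact and change the rate of convergence.

\subsection{Connections to previous work}

CLTs for SMC were proved in \cite{dmg,chopin,kunsch,cappe,doucmoulines}, and for random weights in \cite{fearnhead,rj}.
The weakest hypothesis known to us is that of Chan and Lai \cite[Theorem 1]{chanlai}, who treat hidden Markov models and require only a finite asymptotic variance.
They also introduced the standard error studied below, and proved its consistency under an additional second-moment condition on products of weights.
Variance estimation from a single run is developed further in \cite{leewhiteley,chr}.
All these results concern finite variances and the rate $H^{-1/2}$.

Heavy-tailed weights have been addressed by modifying the largest weights, both in importance sampling \cite{psis} and in SMC \cite{twe}.
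Without resampling, the estimator is a ratio of sums of independent variables, and stable limits follow from classical theory \cite{feller}; see \cite{pournaderi} for a recent application.
The transition for sums of independent log-normal variables is known from the random energy model \cite{bkl,bbm}.
We are not aware of earlier results of these kinds for algorithms that resample.

Our proofs use the classical representation of multinomial sampling by Poisson processes.
Branching versions of the particle filter appear in \cite{cdl}, and a version with Poisson offspring numbers in \cite{cmn}.
Kouritzin \cite{kouritzin} analyses a branching filter by coupling it to a system without interaction.
We use a coupling in this spirit, and control it by a maximal inequality of Montgomery-Smith \cite{ms}, so that no moments are needed.
The results on error bars are SMC counterparts of theorems on the Student statistic \cite{lmrs,ggm,cg}, and their proofs use those theorems.
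The roles of tightness and of atoms in our converse argument have precedents for independent variables in \cite{griffin,keveimason}.
The confidence intervals adapt the subsampling method of Romano and Wolf \cite{rw}.

Section~\ref{sec:setup} describes the algorithm and an associated branching process.
The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:limits} contains the examples in which the steps interact.
The proofs are in Appendix~\ref{sec:proofs}.

\section{Structure of the SMC method}\label{sec:setup}

\subsection{Random weights}

We work in the setting of \cite{rj}.
Fix $t\ge1$ and probability distributions $\pi_0,\dots,\pi_t$ on measurable spaces $\spc_0,\dots,\spc_t$.
For $1\le l\le t$, a Markov kernel $\bar k_l$ takes a point $c\in\spc_{l-1}$ and returns a position $C_l\in\spc_l$ with a weight $W_l>0$.
The normalised weight is $V_l=W_l/z_l$, where the constant $z_l$ need not be known.
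Let $\tilde\pi_l$ be the law of $(C_l,V_l)$ when $c\sim\pi_{l-1}$.
The only assumption on the model is unbiasedness:
\begin{equation}
\E_{\tilde\pi_l}[V_lf(C_l)]=\E_{\pi_l}[f]\qquad\text{for all measurable }f\ge0.
\end{equation}
Non-random weights correspond to $V_l=v_l(C_l)$ for a function $v_l$.

\begin{alg}[Random-weight sequential Monte Carlo]\label{alg:smc}
Draw $\hat C_0^1,\dots,\hat C_0^H$ independently from $\pi_0$. For $l=1,\dots,t$, perform two steps.
\begin{enumerate}
\item Mutation and correction: draw $(C_l^j,W_l^j)\sim\bar k_l(\hat C_{l-1}^j,\cdot)$, independently for $j\le H$.
\item Selection: draw $\hat C_l^1,\dots,\hat C_l^H$ independently from the particles $C_l^j$, with probabilities proportional to $W_l^j$.
\end{enumerate}
\end{alg}

Throughout, $\phi\in L^1(\spc_t,\pi_t)$ is a real function and $\bar\phi=\phi-\E_{\pi_t}[\phi]$.
The estimator and its error are
\begin{equation}
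F^H=\frac{\sum_{j}W_t^j\phi(C_t^j)}{\sum_jW_t^j},\qquad \Delta_H=F^H-\E_{\pi_t}[\phi].
\end{equation}
The average $H^{-1}\sum_j\phi(\hat C_t^j)$ after resampling is also of this form: append a step $t+1$ that does not move the particles and has unit weights.
All our results therefore cover both estimators of \cite{rj}.

Define $Q_l[f](c)=\E_{\bar k_l(c,\cdot)}[V_lf(C_l)]$ and $Q_{l+1:t}=Q_{l+1}\circ\cdots\circ Q_t$, where an empty composition is the identity.
Unbiasedness says that $\pi_{l-1}Q_l=\pi_l$.
Set
\begin{equation}\label{eq:Sigma}
h_l=Q_{l+1:t}[\bar\phi],\qquad \xi_l=V_lh_l(C_l),\qquad
\Sigma_t(\phi)=\sum_{l=1}^t\E_{\tilde\pi_l}[\xi_l^2]\in[0,\infty].
\end{equation}
The hypotheses of \cite[Theorem 3.2]{rj} imply that $\Sigma_t(\phi)$ is finite, and the conclusion there is $\sqrt H\Delta_H\Dto\mathcal N(0,\Sigma_t(\phi))$.

\subsection{Independent families}

For large $H$, a particle of weight $V$ is selected approximately a Poisson number of times, with mean $V$.
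This suggests the following process, which does not involve $H$.

\begin{defin}[Family]\label{def:family}
Start with one particle at level $1$, drawn from $\tilde\pi_1$.
Each particle $(C,V)$ at a level $l<t$ independently has a Poisson number of children with mean $V$.
The positions and normalised weights of these children are drawn independently using $\bar k_{l+1}(C,\cdot)$.
We denote by $Z$ the sum of $V\bar\phi(C)$ over the particles at level $t$.
\end{defin}

The law of $Z$ is determined by a nonlinear version of the operators $Q_l$.
For a complex function $g$ with $\re g\le0$, put
\begin{equation}\label{eq:Psi}
\Gamma_l[g](c)=\E_{\bar k_l(c,\cdot)}\big[e^{V_lg(C_l)}-1\big],\qquad
\Psi(\theta)=\E_{\pi_0}\big[\Gamma_1\circ\cdots\circ\Gamma_t[i\theta\bar\phi]\big],\quad\theta\in\R.
\end{equation}
Since $\re\Gamma_l[g]\le0$, all the integrands are bounded, and $\Psi$ is defined for every model.
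Lemma~\ref{lem:Z} shows that
\begin{equation}\label{eq:Z}
\E[Z]=0,\qquad \E[Z^2]=\Sigma_t(\phi),\qquad \E[e^{i\theta Z}]=1+\Psi(\theta).
\end{equation}

\subsection{Notation conventions}

We abbreviate $\E_{\pi}[f]$ to $\pi(f)$, and write $\E[X;A]$ for $\E[X\mathbf 1_A]$ and $x\wedge y$ for $\min(x,y)$.
The positive and negative parts of $x$ are $x_+$ and $x_-$.
Functions on $\spc_l$ are defined up to $\pi_l$-null sets; these are also null for the law of $C_l$ under $\tilde\pi_l$, because $V_l>0$.
Limits are taken as $H\to\infty$ with $t$ fixed, and a ratio with denominator zero is set to zero.

The model does not depend on $H$ unless we speak of \emph{varying noise}.
This means that the kernels $\bar k_l$, and hence $Z$ and $\Psi$, may depend on $H$, while $\pi_0$, $\phi$ and the operators $Q_l$ do not.
We call the weights \emph{negligible at scale $b_H$} if
\begin{equation}
\E_{\tilde\pi_l}[V_l;V_l>\eps b_H]\longrightarrow0\qquad\text{for all }\eps>0\text{ and }l\le t.
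\end{equation}
In a fixed model, this holds whenever $b_H\to\infty$.

\section{Convergence results}\label{sec:results}

The usual proofs of the CLT split the error into one contribution per step, and use a law of large numbers to show that the conditional law of each contribution becomes deterministic.
Without second moments, that law of large numbers can fail.
We instead group the particles by their initial ancestor, and compare the groups with independent copies of the family in Definition~\ref{def:family}.

\subsection{General limit theorem}

\begin{thm}[General Limit Theorem]\label{thm:general}
Let $\phi\in L^1(\spc_t,\pi_t)$, and let $(a_H)$ be any positive sequence.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:smc} can be coupled with independent copies $Z_1,\dots,Z_H$ of $Z$, in a way that does not depend on $(a_H)$, so that the following holds. If either of the sequences
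\[
\frac{H\Delta_H}{a_H}\qquad\text{and}\qquad\frac1{a_H}\sum_{j=1}^HZ_j
\]
is bounded in probability, then their difference tends to zero in probability.
\item The sequence $H\Delta_H/a_H$ converges in distribution if and only if
\begin{equation}\label{eq:criterion}
\kappa(\theta)=\lim_{H\to\infty}H\,\Psi(\theta/a_H)
\end{equation}
exists for every $\theta\in\R$ and is continuous in $\theta$.
The limit law then has characteristic function $e^{\kappa}$.
\item A non-degenerate limit law is strictly stable with an index $\alpha\in[1,2]$, and $(a_H)$ is then regularly varying with index $1/\alpha$.
\end{enumerate}
Parts (i) and (ii) also hold for varying noise, provided that the weights are negligible at scale $H$.
\end{thm}

The choice $a_H=\sqrt H$ gives the exact range of validity of the usual CLT.

\begin{cor}[Central Limit Theorem and its Converse]\label{cor:clt}
If $\Sigma_t(\phi)<\infty$, then $\sqrt H\Delta_H\Dto\mathcal N(0,\Sigma_t(\phi))$.
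If $\Sigma_t(\phi)=\infty$, then $\sqrt H\Delta_H$ is not bounded in probability.
\end{cor}

The first statement contains \cite[Theorem 3.2]{rj}, and for hidden Markov models it is due to Chan and Lai \cite{chanlai}.
Our main interest is in the cases that it leaves out.

\subsection{Effect of the randomness of the weights and of resampling on the limit law}

The variance \eqref{eq:Sigma} is a sum over the steps.
Under a domination condition, so is the exponent \eqref{eq:criterion}.
Write $\chi(x)=e^{ix}-1-ix$.

\begin{thm}[Additive Formula]\label{thm:additive}
Let $a_H\to\infty$ and $\theta\in\R$. Suppose that for each $l\le t$ the function
\begin{equation}\label{eq:dom}
c\longmapsto\sup_H\big|H\,\E_{\bar k_l(c,\cdot)}[\chi(\theta\xi_l/a_H)]\big|
\end{equation}
is $\pi_{l-1}$-integrable. Then
\begin{equation}\label{eq:additive}
H\,\Psi(\theta/a_H)-\sum_{l=1}^tH\,\E_{\tilde\pi_l}[\chi(\theta\xi_l/a_H)]\longrightarrow0.
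\end{equation}
The same holds for varying noise if the weights are negligible at scale $a_H\wedge H$.
\end{thm}

For $1<\alpha<2$ and $c^\pm\ge0$, let $\mathcal S_\alpha(c^+,c^-)$ be the centred stable law with characteristic function $\exp\{c^+\kappa_\alpha(\theta)+c^-\kappa_\alpha(-\theta)\}$, where
\[
\kappa_\alpha(\theta)=\int_0^\infty\chi(\theta x)\,\alpha x^{-1-\alpha}\,\id x.
\]

\begin{cor}[Stable Limit Theorem]\label{cor:stable}
Let $1<\alpha<2$. Suppose that for each $l\le t$ there are constants $c_l^\pm$ and a function $d_l\in L^1(\pi_{l-1})$ such that
\[
\lim_{x\to\infty}x^\alpha\,\Prob_{\tilde\pi_l}(\pm\xi_l>x)=c_l^\pm,\qquad
\sup_{x>0}x^\alpha\,\Prob_{\bar k_l(c,\cdot)}(|\xi_l|>x)\le d_l(c).
\]
Then $H^{1-1/\alpha}\Delta_H\Dto\mathcal S_\alpha\big(\sum_lc_l^+,\sum_lc_l^-\big)$.
\end{cor}

To isolate the effect of estimating the weights, consider \emph{multiplicative noise}.
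Here the position $C_l$ is drawn from a fixed kernel and $V_l=v_l(C_l)\eta$, where each evaluation uses an independent copy of a positive variable $\eta$ with mean one.
Suppose that $\phi$ is not almost surely constant and that the algorithm with exact weights has finite asymptotic variance.
We write
\begin{equation}\label{eq:exact}
\Sigma^0=\sum_{l=1}^t\E_{\tilde\pi_l}\big[(v_lh_l)^2(C_l)\big]<\infty,\qquad
m_\alpha^\pm=\sum_{l=1}^t\E_{\tilde\pi_l}\big[(v_lh_l)_\pm^\alpha(C_l)\big].
\end{equation}

\begin{examp}[Pareto noise]
Let $1<\alpha<2$ and $\Prob(\eta>x)=(x_0/x)^\alpha$ for $x\ge x_0=1-1/\alpha$.
For $y\ge0$ we have $x^\alpha\Prob(y\eta>x)\le(x_0y)^\alpha$, with equality for large $x$.
By dominated convergence, Corollary~\ref{cor:stable} applies and gives
\[
H^{1-1/\alpha}\Delta_H\Dto\mathcal S_\alpha(x_0^\alpha m_\alpha^+,x_0^\alpha m_\alpha^-).
\]
If resampling is omitted, each particle carries a product of $t$ copies of $\eta$.
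The logarithm of this product is a shifted gamma variable, so the product has a tail asymptotic to a multiple of $x^{-\alpha}(\log x)^{t-1}$.
Suppose that $v_1\cdots v_t\bar\phi$ is square integrable along the unresampled path.
Breiman's lemma \cite{breiman} and the classical stable limit theorem then give an error of order $H^{1/\alpha-1}(\log H)^{(t-1)/\alpha}$.
Thus resampling, which was shown in \cite{rj} to reduce the effect of noise on the variance, here improves the rate itself.
\end{examp}

In the physical applications discussed in \cite{rj}, the noise is approximately log-normal.
All its moments are finite, but they grow very quickly with the log-variance.
This situation is described by letting the log-variance grow with $H$.

\begin{cor}[Log-Normal Noise]\label{cor:lognormal}
Assume \eqref{eq:exact}, and let $\eta=\exp(\tau\zeta-\tau^2/2)$ with $\zeta\sim\mathcal N(0,1)$.
Let $\tau=\tau_H>0$ satisfy $2\log H/\tau^2\to\alpha^2$ for some $\alpha\in(1,\infty)$.
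\begin{enumerate}[label=(\roman*)]
\item If $\alpha>2$, then $(He^{-\tau^2})^{1/2}\Delta_H\Dto\mathcal N(0,\Sigma^0)$.
\item If $\alpha<2$, define $u_H$ by $\Prob(\zeta>u_H)=1/H$ and put $a_H=\exp(\tau u_H-\tau^2/2)$. Then
\[
\frac{H\Delta_H}{a_H}\Dto\mathcal S_\alpha(m_\alpha^+,m_\alpha^-),\qquad \frac{a_H}H=H^{-(1-1/\alpha)^2+o(1)}.
\]
\end{enumerate}
\end{cor}

In \cite[Example 3.3]{rj}, a total log-variance $\sigma^2$ is shared equally among the steps, so that $\tau^2=\sigma^2/t$.
To leading order for large $\sigma$, the fluctuations are Gaussian when $\log H>2\sigma^2/t$.
In the range $\sigma^2/(2t)<\log H<2\sigma^2/t$, the error is small but its law is stable.
The asymptotic variance $e^{\tau^2}\Sigma^0$ is finite in this range, yet it overstates the typical error by a power of $H$.

\subsection{Error bars from a single run}

Let $A_j$ be the set of indices $k$ for which $C_t^k$ descends from $\hat C_0^j$. Define
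\begin{equation}
D_j=\frac{\sum_{k\in A_j}W_t^k\big(\phi(C_t^k)-F^H\big)}{\sum_{k=1}^HW_t^k},\qquad
\hat\sigma_H=\Big(\sum_{j=1}^HD_j^2\Big)^{1/2},\qquad
T_H=\frac{\Delta_H}{\hat\sigma_H}.
\end{equation}
The quantity $\hat\sigma_H$ is the standard error of \cite{chanlai}.
It is computed from the output of one run, without the constants $z_l$.

\begin{thm}[Studentised Limit Theorem]\label{thm:student}
Let $\phi\in L^1(\spc_t,\pi_t)$ be not almost surely constant.
\begin{enumerate}[label=(\roman*)]
\item $T_H$ converges to a law without atoms if and only if $H\Delta_H/a_H$ has a non-degenerate limit law for some positive sequence $(a_H)$.
\item The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $T_H\Dto\mathcal N(0,1)$;
\item $H\Delta_H/a_H\Dto\mathcal N(0,1)$ for some positive sequence $(a_H)$;
\item $-\re\Psi(\theta)/\theta^2$ is slowly varying as $\theta\downarrow0$.
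\end{enumerate}
In this case $H\hat\sigma_H/a_H\Pto1$.
\end{enumerate}
\end{thm}

Thus Gaussian error bars adapt to a non-standard rate automatically, and one-sided Gaussian confidence bounds are asymptotically exact at every level precisely under (c).
When $\Sigma_t(\phi)<\infty$, the theorem also shows that $H\hat\sigma_H^2\Pto\Sigma_t(\phi)$ without the additional moment condition of \cite{chanlai}.

For a stable limit, the Gaussian quantiles must be replaced, and the replacement can be estimated from the same run.
Choose integers $m=m_H$ with $m\to\infty$ and $m/H\to0$.
Let $I_1,\dots,I_B$, with $B=\lfloor H/m\rfloor$, be consecutive blocks of $m$ initial indices, and put
\begin{equation}
T_{H,b}=\frac{\sum_{j\in I_b}D_j}{(\sum_{j\in I_b}D_j^2)^{1/2}},\qquad
J_H(x)=\frac1B\sum_{b=1}^B\mathbf 1_{\{T_{H,b}\le x\}}.
\end{equation}

\begin{thm}[Confidence Intervals]\label{thm:sub}
Suppose that $H\Delta_H/a_H$ has a non-degenerate limit law of index $\alpha\in(1,2]$ for some $(a_H)$.
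Then $\sup_x|J_H(x)-\Prob(T_H\le x)|\Pto0$.
For every $p\in(0,1)$, the interval
\[
\Big\{\mu\in\R:\ \frac p2\le J_H\Big(\frac{F^H-\mu}{\hat\sigma_H}\Big)\le1-\frac p2\Big\}
\]
contains $\E_{\pi_t}[\phi]$ with probability tending to $1-p$.
\end{thm}

The construction uses neither $\alpha$ nor $a_H$, and it requires no further evaluations of the weights.

\section{Limits of the additive formula}\label{sec:limits}

One might expect \eqref{eq:additive} to hold in general, which would make the nonlinear recursion \eqref{eq:Psi} unnecessary.
This is false, even for non-random weights.
The first example uses the stable laws with which \cite[Section 4]{rj} disproves almost sure convergence.

\begin{examp}[A different scale]
Let each $\pi_l$ have characteristic function $e^{-|\theta|^\alpha}$, where $1<\alpha<2$.
Let the kernels leave the particles in place with unit weights, and take $\phi(c)=c$.
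Then $Z=NC$, where $C\sim\pi_0$ and $N$ is independent of $C$.
The variable $N$ is the size of generation $t-1$ of a Galton--Watson process with Poisson offspring of mean one.
Hence
\[
H\,\Psi(\theta H^{-1/\alpha})=H\,\E\big[e^{-N^\alpha|\theta|^\alpha/H}-1\big]\longrightarrow-\E[N^\alpha]\,|\theta|^\alpha,
\]
and Theorem~\ref{thm:general} gives a symmetric stable limit for $H^{1-1/\alpha}\Delta_H$.
The sum in \eqref{eq:additive} tends to $-t|\theta|^\alpha$.
But $\E[N]=1$ and $\E[N^2]=t$, so H\"older's inequality gives $\E[N^\alpha]\le t^{\alpha-1}<t$ for $t\ge2$.
\end{examp}

In the next example, the large values of $\phi$ occur among the children of particles with large weights.
These children are numerous, and their contributions partly cancel.

\begin{examp}[A different rate]
Take $t=2$, and let $\Prob(V>x)=(x_0/x)^3$ for $x\ge x_0=2/3$.
Then $V$ has mean one and finite variance.
The first kernel returns $C_1=V_1=V$.
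The second draws $C_2$ from the centred normal law with variance $C_1^\beta$, and sets $V_2=1$.
For $\beta\in\{2,3\}$, the function $\phi(c)=c$ is $\pi_2$-integrable, $h_1=0$ and $\Sigma_2(\phi)=\infty$.
With $w=V(1-e^{-\theta^2V^\beta/2})$, we find
\[
\Psi(\theta)=-\E[1-e^{-w}],\qquad \sum_{l=1}^2\E_{\tilde\pi_l}[\chi(\theta\xi_l)]=-\E[w].
\]

Let $\beta=3$ and $\theta\downarrow0$.
Substitute $V=\theta^{-1/2}y$ in the first expectation and $V=\theta^{-2/3}y$ in the second.
Dominated convergence gives
\[
\Psi(\theta)\sim-3x_0^3\,\theta^{3/2}\int_0^\infty\frac{1-e^{-y^4/2}}{y^4}\,\id y,\qquad
\E[w]\sim3x_0^3\,\theta^{4/3}\int_0^\infty\frac{1-e^{-y^3/2}}{y^3}\,\id y.
\]
By Theorem~\ref{thm:general}, $H^{1/3}\Delta_H$ has a symmetric stable limit of index $3/2$.
The additive formula would predict the normalisation $H^{1/4}$ and the index $4/3$.

Now let $\beta=2$ and put $x=\theta^{-2/3}$.
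Uniformly on $\{V\le x\}$ we have $w=(1+o(1))\theta^2V^3/2$.
Both $\Prob(V>x)$ and $\E[w^2;V\le x]$ are $O(\theta^2)$, so
\[
\Psi(\theta)\sim-\tfrac12\theta^2\,\E[V^3;V\le x]\sim-x_0^3\,\theta^2\log(1/\theta).
\]
Therefore $(H/\log H)^{1/2}\Delta_H\Dto\mathcal N(0,8/27)$, and $T_H\Dto\mathcal N(0,1)$ by Theorem~\ref{thm:student}.
In contrast, $\E[w]\sim\frac32x_0^3\theta^2\log(1/\theta)$, which would predict the variance $4/9$.
So the additive formula can fail even when the limit is Gaussian.
\end{examp}

\appendix

\section{Proofs}\label{sec:proofs}

We first construct the coupling and prove two comparison inequalities, which hold for every model and every $H$.
The limit theorems and the results on error bars are then deduced from these inequalities.

\subsection{Comparison with independent families}

\paragraph{The coupling.}
We build a forest with levels $1,\dots,t$.
Its roots $j=1,\dots,H$ carry independent marks $(C^j,V^j)\sim\tilde\pi_1$.
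A vertex $u$ at level $l<t$ has infinitely many children, whose birth times form a Poisson process of rate $V^u$ on $(0,\infty)$.
Their marks are drawn independently using $\bar k_{l+1}(C^u,\cdot)$, and different vertices reproduce independently.
Let $\mathcal F_l$ be generated by the marks and birth times of the vertices at levels up to $l$.

Let $\mathcal G_1$ be the set of roots, and let $\mathcal G_{l+1}$ consist of the $H$ earliest-born children of the vertices in $\mathcal G_l$.
Put $\Lambda_l=\sum_{u\in\mathcal G_l}V^u$.
Given $\mathcal F_l$, the births of the children of $\mathcal G_l$ form a Poisson process $N_l(s)$ of rate $\Lambda_l$.
List these children in order of birth as $w_1,w_2,\dots$.
By the superposition and marking properties of Poisson processes, the triples (parent, mark, subtree) of the $w_i$ are conditionally i.i.d.\ and independent of $N_l$.
The parent equals $u\in\mathcal G_l$ with probability $V^u/\Lambda_l$.
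Thus the marks and the genealogy of $\mathcal G_1,\dots,\mathcal G_t$ have the law of the weighted particles of Algorithm~\ref{alg:smc}.

Fix a measurable function $\psi:\spc_t\to\R$.
At level $t$, set $Y^u=V^u\psi(C^u)$.
At lower levels, let $Y^u$ be the sum of $Y^w$ over the children $w$ of $u$ born by time $1$.
Writing $r(u)$ for the root of $u$ and $\mathbf e_j$ for the unit vectors, define
\begin{equation}
X_l=\sum_{u\in\mathcal G_l}Y^u\,\mathbf e_{r(u)}\in\R^H,\qquad l=1,\dots,t.
\end{equation}
The entries of $X_1$ are i.i.d., and for $\psi=\bar\phi$ they are copies $Z_j$ of $Z$.
The $j$th entry of $X_t$ is $\sum_{k\in A_j}V_t^k\psi(C_t^k)$.
With $U_i=Y^{w_i}\mathbf e_{r(w_i)}$, we have
\begin{equation}\label{eq:hybrid}
X_l=\sum_{i\le N_l(1)}U_i,\qquad X_{l+1}=\sum_{i\le H}U_i.
\end{equation}
Given $\mathcal F_l$, these are two partial sums of one i.i.d.\ sequence, which is independent of $N_l$.

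\paragraph{The inequalities.}
In this subsection $\|\cdot\|$ is any Euclidean seminorm, that is, $\|x\|=|Ax|$ for a matrix $A$, where $|\cdot|$ is the Euclidean norm.

\begin{thm}[{\cite{ms}; see \cite[Theorem 1.1.5]{dlpg}}]\label{thm:ms}
The partial sums $S_k$ of i.i.d.\ random vectors satisfy, for all $a>0$ and $m\ge1$,
\[
\Prob\Big(\max_{k\le m}\|S_k\|>30a\Big)\le9\,\Prob(\|S_m\|>a).
\]
\end{thm}

We combine this with a stopping argument of Hoffmann-J{\o}rgensen type.

\begin{lem}\label{lem:short}
There is an absolute constant $K$ such that, for all $k\ge0$, $m\ge1$, $a>0$ and $0<\eps\le1$,
\[
\Prob(\|S_k\|>\eps a)\le K\Big\{\Prob(\|S_m\|>a)+\frac{k}{m\eps^2}\Big\}.
\]
\end{lem}

\begin{proof}
Take $a=1$.
We may assume $k\le m$ and $\Prob(\|S_m\|>1)\le1/18$, since otherwise the bound holds with $K=18$.
By Theorem~\ref{thm:ms}, the event $E=\{\max_{i\le m}\|S_i\|\le30\}$ has probability at least $1/2$.
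On $E$, the first $m$ summands have seminorm at most $60$.
So $q=\Prob(\|S_1\|>60)$ satisfies $(1-q)^m\ge1/2$, and hence $q\le1/m$.

Replace every summand of seminorm greater than $60$ by zero.
Denote the new partial sums by $S_i'$, and let $S^*=\max_{i\le m}\|S_i'\|$.
No summand among the first $m$ is changed on $E$, so $\Prob(S^*>30)\le1/2$.
When $\|S_i'\|$ first exceeds $90n$, it is at most $90n+60$.
The strong Markov property therefore gives $\Prob(S^*>90(n+1))\le\frac12\Prob(S^*>90n)$ for all $n \geq 0$.
It follows that $\E\|S_m'\|^2\le K'$ for an absolute constant $K'$.
As the seminorm is Euclidean,
\[
\E\|S_k'\|^2=k\,\E\|S_1'-\E S_1'\|^2+k^2\|\E S_1'\|^2\le\frac km\,\E\|S_m'\|^2.
\]
Consequently $\Prob(\|S_k\|>\eps)\le kq+K'k/(m\eps^2)$, which proves the lemma.
\end{proof}

For $I\subset\{1,\dots,H\}$, let $x^I$ be the vector obtained from $x$ by setting the entries outside $I$ to zero. Put
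\[
\delta_H=\sum_{l<t}\Big\{\E\Big[1\wedge\Big|\frac{N_l(1)}H-1\Big|\Big]+\Prob\big(N_l(2)<H\big)\Big\}.
\]

\begin{prop}[Comparison Inequalities]\label{prop:compare}
There is a constant $K_t\ge1$, depending only on $t$, such that the following hold for every $\psi$, every Euclidean seminorm and every $a>0$.
\begin{enumerate}[label=(\alph*)]
\item For $X\in\{X_1,X_t\}$ and $0<\eps\le1$,
\[
\Prob(\|X_t-X_1\|>\eps a)\le K_t\big\{\Prob(\|X\|>a)+\delta_H/\eps^2\big\}.
\]
\item For every $I\subset\{1,\dots,H\}$,
\[
\Prob\big(\|X_t^I\|\wedge\|X_t^{I^c}\|>K_ta\big)\le K_t\big\{\Prob(\|X_1^I\|>a)\,\Prob(\|X_1^{I^c}\|>a)+\delta_H\big\}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $X'$ be either $X_l$ or $X_{l+1}$, and condition on $\mathcal F_l$ and $N=N_l(1)$.
By \eqref{eq:hybrid}, $X'$ is a sum of $m\in\{N,H\}$ i.i.d.\ vectors.
Up to sign, $X_{l+1}-X_l$ is a sum of $k=|N-H|$ vectors with the same law.
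Let $d=1\wedge|N/H-1|$.
If $d\le1/2$, then $k/m\le2d$ and we apply Lemma~\ref{lem:short}.
If $d>1/2$, we bound the conditional probability by $2d$.
Taking expectations gives
\begin{equation}\label{eq:onestep}
\Prob(\|X_{l+1}-X_l\|>\eps a)\le2K\big\{\Prob(\|X'\|>a)+\delta_H/\eps^2\big\}.
\end{equation}
Start from the end $X$ of the chain $X_1,\dots,X_t$, and apply \eqref{eq:onestep} repeatedly with $\eps=1$, doubling $a$ each time.
This yields $\Prob(\|X_l\|>2^ta)\le K_t'\{\Prob(\|X\|>a)+\delta_H\}$ for all $l$, where $K_t'$ depends only on $t$.
Now use \eqref{eq:onestep} with $2^ta$ and $\eps/(t2^t)$ in place of $a$ and $\eps$, and sum over $l$.

(b) Given $\mathcal F_l$, let $L(s)=\sum_{i\le N_l(s)}U_i$.
The processes $L^I$ and $L^{I^c}$ are built from the children of disjoint sets of vertices, so they are independent compound Poisson processes.
Apply Theorem~\ref{thm:ms} to their increments on dyadic grids of $[0,1]$ and of $[1,2]$, and refine the grids.
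Since $L(1)=X_l$, we obtain
\[
\Prob\Big(\sup_{s\le2}\|L^I(s)\|>60a\,\Big|\,\mathcal F_l\Big)\le18\,\Prob(\|X_l^I\|>a\mid\mathcal F_l),
\]
and likewise for $I^c$.
If $N_l(2)\ge H$, then $X_{l+1}=L(s)$ for some $s\le2$.
Multiplying the two bounds and using conditional independence on both sides gives
\[
\Prob\big(\|X_{l+1}^I\|\wedge\|X_{l+1}^{I^c}\|>60a\big)\le18^2\,\Prob\big(\|X_l^I\|\wedge\|X_l^{I^c}\|>a\big)+\Prob(N_l(2)<H).
\]
Iterate over $l$, and use the independence of $X_1^I$ and $X_1^{I^c}$.
\end{proof}

Suppose that $\delta_H\to0$, and allow the seminorm to depend on $H$.
In part (a), hold $\eps a$ fixed and let first $H$ and then $a$ tend to infinity. This shows that
\begin{equation}\label{eq:transfer}
\|X_1\|=O_{\mathrm P}(1)\ \text{ or }\ \|X_t\|=O_{\mathrm P}(1)\qquad\Longrightarrow\qquad\|X_t-X_1\|\Pto0.
\end{equation}

\subsection{General limit theorem}

\begin{lem}\label{lem:Z}
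The variable $Z$ is integrable and satisfies \eqref{eq:Z}.
\end{lem}

\begin{proof}
Let $u$ be a vertex at level $l$ with mark $(C,V)$.
If $l<t$, then given this mark, $Y^u$ is a compound Poisson sum with rate $V$.
Backward induction on $l$ gives
\begin{equation}\label{eq:cf}
\E[e^{i\theta Y^u}\mid C,V]=\exp\big\{V\,\Gamma_{l+1}\circ\cdots\circ\Gamma_t[i\theta\psi](C)\big\}
\end{equation}
and, for $\psi\ge0$, also $\E[Y^u\mid C,V]=VQ_{l+1:t}[\psi](C)$.
By linearity, the second identity extends to $\psi=\bar\phi$.
Taking $l=1$ proves the claims about the mean and the characteristic function.

Let $\psi=\bar\phi$, and let $f_l(c)$ be the second moment of $Y^w$ for a child $w$ of a level-$l$ vertex at position $c$, with $f_t=0$.
The second moment of a compound Poisson sum is
\[
\E[(Y^u)^2\mid C,V]=(Vh_l(C))^2+Vf_l(C).
\]
This also holds when $f_l(C)=\infty$, as one sees from the event that exactly one child is born by time $1$.
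Integrating against $\tilde\pi_l$ gives $\pi_{l-1}(f_{l-1})=\E_{\tilde\pi_l}[\xi_l^2]+\pi_l(f_l)$, where for $l=1$ the left side is to be read as $\E[Z^2]$.
Hence $\E[Z^2]=\Sigma_t(\phi)$.
\end{proof}

We need two elementary estimates. For $\re z\le0$ and real $x$,
\begin{equation}\label{eq:elementary}
|e^z-1|\le|z|,\qquad |e^{ix}(e^z-1)-z|\le|z|\,\big(2\wedge(|x|+|z|)\big).
\end{equation}
Next, suppose that the weights are negligible at scale $b_H$.
Let $d,f\ge0$ be finite functions that do not depend on $H$, with $d\in L^1(\pi_l)$. Then
\begin{equation}\label{eq:ui}
\E_{\tilde\pi_l}\Big[V_l\,d(C_l)\Big(2\wedge\frac{V_lf(C_l)}{b_H}\Big)\Big]\longrightarrow0.
\end{equation}
Indeed, for any $A,\eps>0$ the expectation is at most
\[
2\,\E_{\pi_l}[d;d+f>A]+2A\,\E_{\tilde\pi_l}[V_l;V_l>\eps b_H]+\eps A\,\pi_l(d),
\]
and we let $H\to\infty$, $\eps\to0$ and $A\to\infty$ in this order.

\begin{lem}\label{lem:mass}
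If the weights are negligible at scale $H$, then $\Lambda_l/H\Pto1$ for all $l\le t$, and $\delta_H\to0$.
\end{lem}

\begin{proof}
Given $\mathcal F_l$, the variable $N_l(s)$ is Poisson with mean $s\Lambda_l$.
So $\delta_H\to0$ as soon as $\Lambda_l/H\Pto1$ for all $l<t$.
By induction on the horizon $t$, we may assume this, and it remains to treat $\Lambda_t$.

Take $\psi=1$.
By \eqref{eq:transfer} with the seminorm $|\sum_jx_j|/H$, it suffices to show that the average of the entries of $X_1$ tends to one in probability.
For a fixed model, this is the weak law of large numbers.
For varying noise, put $p_t=i\theta$ and $p_{l-1}=H\Gamma_l[p_l/H]$.
By \eqref{eq:cf}, the average has characteristic function $(1+\pi_0(p_0)/H)^H$.
By \eqref{eq:elementary}, we have $|p_l|\le|\theta|Q_{l+1:t}[1]\in L^1(\pi_l)$.
The estimates \eqref{eq:elementary} and \eqref{eq:ui} now give
\[
\pi_{l-1}(p_{l-1})-\pi_l(p_l)=\E_{\tilde\pi_l}\big[H(e^{V_lp_l(C_l)/H}-1)-V_lp_l(C_l)\big]\longrightarrow0.
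\]
Thus $\pi_0(p_0)\to i\theta$, and the characteristic function tends to $e^{i\theta}$.
\end{proof}

From now on, $X_1$ and $X_t$ refer to $\psi=\bar\phi$, and $S$ and $\hat S$ are the sums of their entries.
Thus $S=\sum_jZ_j$ and $\Delta_H=\hat S/\Lambda_t$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $H\Delta_H=(H/\Lambda_t)\hat S$, and $H/\Lambda_t\Pto1$ by Lemma~\ref{lem:mass}.
Part (i) follows from \eqref{eq:transfer} with the seminorm $|\sum_jx_j|/a_H$.

By (i), $H\Delta_H/a_H$ converges in distribution if and only if $S/a_H$ does, and the limits agree.
The characteristic function of $S/a_H$ is $(1+\Psi(\theta/a_H))^H$.
For any characteristic functions $f_H$, the powers $f_H^H$ have a continuous pointwise limit if and only if $H(f_H-1)$ has a continuous pointwise limit $\kappa$, and the first limit is then $e^\kappa$ \cite[Section XVII.1, Theorem 1]{feller}.
This proves (ii).

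In a fixed model, a non-degenerate limit of the uncentred sums $S/a_H$ is strictly stable, by convergence of types.
If its index is $\alpha$, then $(a_H)$ is regularly varying with index $1/\alpha$ \cite[Section XVII.5]{feller}.
The law of large numbers gives $a_H=o(H)$, so $\alpha\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
The first statement follows from \eqref{eq:Z}, Theorem~\ref{thm:general}(i) and the classical CLT.
If $\E[Z^2]=\infty$, then also $\E[(Z_1-Z_2)^2]=\infty$. For $\theta\ne0$, Fatou's lemma gives
\[
\big|\E\,e^{i\theta S/\sqrt H}\big|^2\le\exp\Big\{-H\,\E\Big[1-\cos\frac{\theta(Z_1-Z_2)}{\sqrt H}\Big]\Big\}\longrightarrow0.
\]
So $S/\sqrt H$ is not bounded in probability, and by Theorem~\ref{thm:general}(i) neither is $\sqrt H\Delta_H$.
\end{proof}

\subsection{Additive formula and stable limits}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
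Let $g_t=i\theta\bar\phi/a_H$ and $g_{l-1}=\Gamma_l[g_l]$. Define
\[
r_l=H\big(g_l-i\theta h_l/a_H\big),\qquad \kappa_l^H(c)=H\,\E_{\bar k_l(c,\cdot)}[\chi(\theta\xi_l/a_H)].
\]
Then $r_t=0$ and $\re r_l\le0$. Since $\pi_0(h_0)=0$, we also have $\pi_0(r_0)=H\Psi(\theta/a_H)$.
The identity $h_{l-1}(c)=\E_{\bar k_l(c,\cdot)}[\xi_l]$ turns the recursion for $g_l$ into
\begin{equation}\label{eq:r}
r_{l-1}(c)=\kappa_l^H(c)+\E_{\bar k_l(c,\cdot)}\Big[e^{i\theta\xi_l/a_H}\,H\big(e^{V_lr_l(C_l)/H}-1\big)\Big].
\end{equation}
By \eqref{eq:elementary}, $|r_{l-1}|\le|\kappa_l^H|+Q_l[|r_l|]$.
Backward induction and \eqref{eq:dom} provide functions $\bar r_l\in L^1(\pi_l)$, not depending on $H$, with $|r_l|\le\bar r_l$.
Integrating \eqref{eq:r} and using \eqref{eq:elementary} again, we obtain
\[
\big|\pi_{l-1}(r_{l-1})-\pi_{l-1}(\kappa_l^H)-\pi_l(r_l)\big|
\le\E_{\tilde\pi_l}\Big[V_l\,\bar r_l(C_l)\Big(2\wedge\frac{V_l\,(|\theta h_l|+\bar r_l)(C_l)}{a_H\wedge H}\Big)\Big].
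\]
The right side tends to zero by \eqref{eq:ui}. Summing over $l$ proves \eqref{eq:additive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Take $a_H=H^{1/\alpha}$. For an integrable variable $\xi$, Fubini's theorem gives
\[
H\,\E[\chi(\theta\xi/a_H);\xi>0]=\int_0^\infty i\theta(e^{i\theta x}-1)\,H\,\Prob(\xi>a_Hx)\,\id x,
\]
and there is a similar formula for $\xi<0$.
Note that $(1\wedge x)x^{-\alpha}$ is integrable on $(0,\infty)$.
Under $\bar k_l(c,\cdot)$, these formulas bound \eqref{eq:dom} by a multiple of $d_l(c)$.
Under $\tilde\pi_l$, they show by dominated convergence that $H\E_{\tilde\pi_l}[\chi(\theta\xi_l/a_H)]\to c_l^+\kappa_\alpha(\theta)+c_l^-\kappa_\alpha(-\theta)$.
Now apply Theorems~\ref{thm:additive} and~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lognormal}]
In case (i), put $a_H=(He^{\tau^2})^{1/2}$.
In both cases, let $\nu_H$ be $H$ times the law of $\eta/a_H$, for $H\ge2$, and let $\bar\kappa_H(y)=\int\chi(yx)\,\nu_H(\id x)$.
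We claim that
\begin{equation}\label{eq:noise}
a_H/H\to0,\qquad\sup_H\int(x\wedge x^2)\,\nu_H(\id x)<\infty,\qquad\bar\kappa_H(y)\to\bar\kappa(y),
\end{equation}
where $\bar\kappa(y)=-y^2/2$ in case (i) and $\bar\kappa=\kappa_\alpha$ in case (ii).

In case (i), $a_H/H=H^{1/\alpha^2-1/2+o(1)}\to0$.
The measure $x^2\nu_H(\id x)$ is the law of $\exp(\tau\zeta+\tau^2-\frac12\log H)$, and this variable tends to zero in probability because $\alpha>2$.
The function $\chi(yx)/x^2$ is bounded and tends to $-y^2/2$ as $x\to0$, so \eqref{eq:noise} follows.

In case (ii), $u_H\sim(2\log H)^{1/2}\sim\alpha\tau$, which gives the stated order of $a_H/H$.
If $\varphi$ denotes the standard normal density, then $\nu_H$ has density
\[
\frac{H\varphi(u_H)}{\tau}\;x^{-1-u_H/\tau}\exp\Big(-\frac{(\log x)^2}{2\tau^2}\Big).
\]
Since $H\varphi(u_H)\sim u_H$, this tends to $\alpha x^{-1-\alpha}$.
For large $H$ it is bounded by a multiple of $x^{-1-\alpha'}+x^{-1-\alpha''}$, where $1<\alpha'<\alpha<\alpha''<2$.
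Dominated convergence gives \eqref{eq:noise}.

By \eqref{eq:noise}, $\E[\eta;\eta>\eps a_H]=O(a_H/H)\to0$ for every $\eps>0$. For every $A>0$,
\[
\E_{\tilde\pi_l}[V_l;V_l>\eps a_H]\le\E_{\tilde\pi_l}[v_l(C_l);v_l(C_l)>A]+\E[\eta;\eta>\eps a_H/A].
\]
So the weights are negligible at scale $a_H\wedge H$.
Since $|\chi(x)|\le2(|x|\wedge x^2)$, \eqref{eq:noise} also bounds $|\bar\kappa_H(y)|$ by a fixed multiple of $1+y^2$.
Together with \eqref{eq:exact}, this verifies the integrability of \eqref{eq:dom}.
It also shows that the sum in \eqref{eq:additive} tends to $\sum_l\E_{\tilde\pi_l}[\bar\kappa(\theta\,(v_lh_l)(C_l))]$.
Finally, $\kappa_\alpha(\theta y)=y_+^\alpha\kappa_\alpha(\theta)+y_-^\alpha\kappa_\alpha(-\theta)$, and Theorems~\ref{thm:additive} and~\ref{thm:general} complete the proof.
\end{proof}

\subsection{Error bars}

In this subsection the model is fixed and $\phi$ is not almost surely constant.
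Then $Z$ is non-degenerate, since it has mean zero and $\E[Z^2]\ge\E_{\tilde\pi_t}[\xi_t^2]>0$.
We put
\[
R=|X_1|,\qquad\hat R=|X_t|,\qquad\hat T=\hat S/\hat R,\qquad
\|x\|^2=\Big(\sum_jx_j\Big)^2+|x|^2.
\]
The following facts concern only the i.i.d.\ variables $Z_j$.

\begin{thm}[{\cite{lmrs,ggm,cg}}]\label{thm:iid}
Let the $Z_j$ be i.i.d.\ and non-degenerate with mean zero. Let $S=\sum_{j\le H}Z_j$ and $R^2=\sum_{j\le H}Z_j^2$.
\begin{enumerate}[label=(\alph*)]
\item If $S/a_H\Dto L$ with $L$ non-degenerate, then $(S/a_H,R^2/a_H^2)\Dto(L,L')$, where $L'>0$ almost surely and $L/\sqrt{L'}$ has no atoms. If $L$ is Gaussian, then $L'=\var(L)$.
\item If $S/R$ converges to a law without atoms, then $S/a_H$ has a non-degenerate limit for some $(a_H)$.
\item $S/R\Dto\mathcal N(0,1)$ if and only if $S/a_H\Dto\mathcal N(0,1)$ for some $(a_H)$.
\end{enumerate}
\end{thm}

Part (c) is the theorem of Gin\'e, G\"otze and Mason \cite{ggm}.
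Part (b) follows from the theorem of Chistyakov and G\"otze \cite{cg}: their necessary conditions place $Z$ in a stable domain of attraction, and allow the centring to be omitted \cite[Section XVII.5]{feller}.
Part (a) is classical; see \cite{lmrs}.
It follows by applying the convergence criterion for null arrays to the pairs $(Z_j/a_H,Z_j^2/a_H^2)$.
In the non-Gaussian case, the L\'evy measure of $(L,L')$ is the image of the stable L\'evy measure under $x\mapsto(x,x^2)$.
There are infinitely many jumps, and the sum of two jumps has a density in the plane, so $(L,L')$ has a density.

We first remove the estimated mean from the standard error.
Let $M$ and $\hat M$ be the vectors $X_1$ and $X_t$ for $\psi=1$.
The vector $D=(D_j)$ satisfies
\begin{equation}\label{eq:D}
\Lambda_tD=X_t-\Delta_H\hat M.
\end{equation}

\begin{lem}\label{lem:reduce}
We have $|\Lambda_t\hat\sigma_H-\hat R|\le\rho_H|\hat S|$, where $\rho_H\Pto0$.
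If one of $T_H$ and $\hat T$ converges to a law without atoms, then the other converges to the same law.
\end{lem}

\begin{proof}
The entries of $M$ are i.i.d., non-negative and of mean one.
Therefore $|M|^2\le\max_jM_j\sum_jM_j=o_{\mathrm P}(H^2)$, and \eqref{eq:transfer} gives $|\hat M|=o_{\mathrm P}(H)$.
The first claim follows from \eqref{eq:D}, with $\rho_H=|\hat M|/\Lambda_t$.

On $\{\hat S\ne0\}$ we thus have $|\hat\sigma_H/\Delta_H-1/\hat T|\le\rho_H$, while on $\{\hat S=0\}$ both statistics vanish.
Suppose that one of them converges to a variable $L$ without atoms.
Then it is non-zero with probability tending to one, and both $\hat\sigma_H/\Delta_H$ and $1/\hat T$ converge to $1/L$.
Taking reciprocals proves the second claim.
\end{proof}

The difficulty in the converse direction is that $\hat T$ is scale-free, whereas \eqref{eq:transfer} needs a deterministic scale.
We will show that if there is no suitable scale, then a single family dominates with positive probability, which creates an atom at $\pm1$.
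Domination by one family is detected by splitting the families at random.

\begin{lem}\label{lem:split}
Let $0<\gamma\le1$, and let $x\in\R^H$ satisfy $\big||\sum_jx_j|-|x|\big|\ge\gamma\|x\|>0$.
If $I$ is a uniformly random subset of $\{1,\dots,H\}$, then
\[
\Prob\big(\|x^I\|\wedge\|x^{I^c}\|\ge\gamma\|x\|/8\big)\ge1/2.
\]
\end{lem}

\begin{proof}
Assume $\|x\|=1$.
Suppose first that $|x_j|\ge1/8$ for some $j$, and let $x'$ be $x$ with this entry set to zero.
Then $\gamma\le|\sum_kx_k'|+|x'|\le\sqrt2\|x'\|$.
However the other indices are split, one of the two parts of $x'$ has norm at least $\gamma/3$.
With probability $1/2$, the index $j$ joins the other part, which then has norm at least $1/8$.

Suppose next that all $|x_j|<1/8$ and that $|x|^2\ge1/8$.
The variable $|x^I|^2$ has mean $|x|^2/2$ and variance $\frac14\sum_jx_j^4\le|x|^4/32$.
By Chebyshev's inequality, with probability at least $1/2$ both $|x^I|^2$ and $|x^{I^c}|^2$ are at least $|x|^2/4\ge1/32$.

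In the remaining case, $|x|^2<1/8$ and $|\sum_jx_j|>0.9$.
The variable $\sum_{j\in I}x_j$ has mean $\frac12\sum_jx_j$ and variance less than $1/32$.
With probability at least $1/2$ it lies within $1/4$ of its mean.
The sums over $I$ and $I^c$ then both exceed $1/5$ in absolute value.
\end{proof}

\begin{lem}\label{lem:scale}
If $\hat T$ converges to a law without atoms, then $\hat T-S/R\Pto0$.
\end{lem}

\begin{proof}
Let $G(y)=\E[1\wedge(Z^2/y^2)]$ for $y>0$.
This function is positive, continuous and non-increasing, and it tends to zero at infinity.
Let $X'$ be the vector with entries $Z_j\mathbf 1_{\{|Z_j|\le y\}}$, and let $b=H\,\E[Z;|Z|\le y]$.
If $HG(y)\le\lambda\le1$, then for every $I$,
\begin{equation}\label{eq:trunc}
\Prob(X_1\ne X')\le\lambda,\qquad
\E\Big(\sum_jX_j'-b\Big)^2\le\E|X'|^2\le y^2,\qquad
\E\|(X')^I\|^2\le b^2+2y^2.
\end{equation}
Set $\lambda_0=1/(4K_t)$.

\emph{Step 1: if $H_n\to\infty$ and $H_nG(y_n)\le\lambda_0$, then the corresponding $b_n$ are $O(y_n)$.}
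Otherwise $|b_n|/y_n\to\infty$ along a subsequence.
Along it, \eqref{eq:trunc} gives $\sum_jX_j'/b_n\Pto1$ and $|X'|/b_n\Pto0$.
In particular, $\Prob(\|X_1\|>2|b_n|)\le\lambda_0+o(1)$.
Fix $\eps\in(0,1/3)$ and apply Proposition~\ref{prop:compare}(a) with $a=2|b_n|$.
With probability at least $1-(K_t+1)\lambda_0-o(1)\ge1/2-o(1)$, we obtain
\[
|\hat S-b_n|\le3\eps|b_n|\qquad\text{and}\qquad\hat R\le3\eps|b_n|.
\]
On this event $|\hat T|\ge(1-3\eps)/(3\eps)$.
As $\eps$ is arbitrary, this contradicts the tightness of $\hat T$.

\emph{Step 2: there is $\beta\in(0,1)$ such that $G(\beta x)\ge2G(x)$ for all large $x$.}
Otherwise there are $x_n\ge n^2$ such that $y_n=x_n/n$ satisfies $G(y_n)<2G(x_n)$.
For $n\ge2$,
\[
G(x_n)\le\Prob(|Z|>x_n/2)+\tfrac14G(x_n/2)\le\Prob(|Z|>x_n/2)+\tfrac14G(y_n),
\]
so $\Prob(|Z|>x_n/2)\ge G(y_n)/4$.
Fix $0<\lambda<1/(64K_t^2)$, and consider the population sizes $H_n=\lfloor\lambda/G(y_n)\rfloor\to\infty$. Then
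\[
\Prob(\|X_1\|>x_n/2)\ge1-e^{-\lambda/4}-o(1)\ge\lambda/8-o(1).
\]
Proposition~\ref{prop:compare}(a), with $X=X_t$, $\eps=1$ and $a=x_n/4$, bounds the left side by $2K_t\Prob(\|X_t\|>x_n/4)+o(1)$. Hence
\[
\Prob(\|X_t\|>x_n/4)\ge\frac{\lambda}{16K_t}-o(1).
\]
If $0<\gamma<1$ and $\big||\hat S|-\hat R\big|<\gamma\|X_t\|$, then $|\hat T|$ lies between $\frac{1-\gamma}{1+\gamma}$ and $\frac{1+\gamma}{1-\gamma}$.
The limit law of $\hat T$ has no atoms at $\pm1$.
We can therefore choose $\gamma$ so that this event has probability at most $\lambda/(32K_t)+o(1)$.
Let $I$ be a uniformly random subset, independent of the forest.
Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:lower}
\Prob\big(\|X_t^I\|\wedge\|X_t^{I^c}\|\ge\gamma x_n/32\big)\ge\frac{\lambda}{64K_t}-o(1).
\end{equation}

On the other hand, let $a=\gamma x_n/(64K_t)$, so that $a/y_n\to\infty$.
By Step~1 and \eqref{eq:trunc}, $\Prob(\|X_1^I\|>a)\le\lambda+o(1)$, uniformly over deterministic sets $I$.
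Proposition~\ref{prop:compare}(b) therefore bounds the left side of \eqref{eq:lower} by $K_t\lambda^2+o(1)$.
This contradicts the choice of $\lambda$.

\emph{Step 3: construction of a scale.}
For large $H$, choose $a_H$ with $HG(a_H)=\lambda_0$; then $a_H\to\infty$.
Fix an integer $k\ge1$, and first take $y=\beta^{-k}a_H$.
Step~2 gives $HG(y)\le2^{-k}\lambda_0$ for large $H$.
By \eqref{eq:trunc} and Step~1, $\Prob(X_1\ne X')\le2^{-k}$ and $\|X'\|=O_{\mathrm P}(a_H)$.
Since $k$ is arbitrary, $\|X_1\|=O_{\mathrm P}(a_H)$.

Now take $y=\beta^ka_H$.
For large $H$, the variable $\sum_j1\wedge(Z_j^2/y^2)$ has mean $\mu\ge2^k\lambda_0$ and variance at most $\mu$.
It is bounded above by $R^2/y^2$.
Thus $\Prob(R<y)\le\mu/(\mu-1)^2$ when $\mu>1$, and letting $k$ grow shows that $a_H/R=O_{\mathrm P}(1)$, with $\Prob(R=0)\to0$.
Finally, \eqref{eq:transfer} shows that $\hat S-S$ and $\hat R-R$ are $o_{\mathrm P}(a_H)$, and the lemma follows.
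\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Suppose that $H\Delta_H/a_H\Dto L$ with $L$ non-degenerate.
Then $S/a_H\Dto L$ by Theorem~\ref{thm:general}.
Theorem~\ref{thm:iid}(a) and \eqref{eq:transfer} give $(\hat S/a_H,\hat R^2/a_H^2)\Dto(L,L')$.
By Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:Tlimit}
T_H\Dto L/\sqrt{L'},\qquad H\hat\sigma_H/a_H\Dto\sqrt{L'}.
\end{equation}
This proves one direction of (i), the implication from (b) to (a), and the last claim of the theorem.

Conversely, suppose that $T_H$ converges to a law without atoms.
By Lemmas~\ref{lem:reduce} and~\ref{lem:scale}, $S/R$ converges to the same law.
By Theorem~\ref{thm:iid}(b), $S/a_H$ has a non-degenerate limit for some $(a_H)$.
By Theorem~\ref{thm:iid}(c), this limit can be taken to be $\mathcal N(0,1)$ if (a) holds.
Theorem~\ref{thm:general} transfers these conclusions to $H\Delta_H/a_H$.

Lastly, since $\E[Z]=0$, Theorem~\ref{thm:general} shows that (b) holds exactly when $Z$ is in the domain of attraction of the normal law.
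This is equivalent to slow variation of $\E[Z^2\wedge x^2]$ at infinity \cite[Section XVII.5]{feller}, and hence to slow variation of $\E[1-\cos\theta Z]/\theta^2$ at zero \cite[Theorem 8.1.10]{bgt}.
By \eqref{eq:Z}, that is condition (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $J$ be the continuous distribution function of $L/\sqrt{L'}$ in \eqref{eq:Tlimit}.
Define $T_b'$ in the same way as $T_{H,b}$, with $Z_j$ in place of $D_j$.
The variables $T_1',\dots,T_B'$ are i.i.d., and their common distribution function tends to $J$ because $m\to\infty$.

Take any deterministic sequence $b=b_H\le B$, and write $I=I_b$.
By Theorem~\ref{thm:iid}(a), $\|X_1^I\|=O_{\mathrm P}(a_m)$, and $|X_1^I|/a_m$ has a strictly positive limit in distribution.
Hence \eqref{eq:transfer} gives $\|X_t^I-X_1^I\|=o_{\mathrm P}(a_m)$.
Applied with $\psi=1$ and the seminorm $|\sum_{j\in I}x_j|/m$, it also gives
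\[
\|\hat M^I\|\le\sqrt2\sum_{j\in I}\hat M_j=O_{\mathrm P}(m).
\]
Furthermore, $\Delta_H=O_{\mathrm P}(a_H/H)$.
The sequence $a_H/H$ is regularly varying with the negative index $1/\alpha-1$.
Since $H/m\to\infty$, Potter's bounds \cite[Theorem 1.5.6]{bgt} give $a_H/H=o(a_m/m)$.
By \eqref{eq:D}, we conclude that $\|\Lambda_tD^I-X_1^I\|=o_{\mathrm P}(a_m)$, and so $T_{H,b}-T_b'\Pto0$.

The sequence $b_H$ was arbitrary, so $\max_b\Prob(|T_{H,b}-T_b'|>\eps)\to0$ for every $\eps>0$.
The proportion of blocks with $|T_{H,b}-T_b'|>\eps$ therefore tends to zero in mean.
Since $B\to\infty$, the empirical distribution function of the $T_b'$ tends to $J$ pointwise in probability, and hence so does $J_H$.
The convergence is uniform, because these functions are monotone and $J$ is continuous.
Together with \eqref{eq:Tlimit}, this proves the first claim.
It also shows that $J_H(T_H)=J(T_H)+o_{\mathrm P}(1)$ converges to the uniform law on $[0,1]$, which gives the coverage probability.
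\end{proof}

\subsection{Final remarks}

No moments beyond the first are needed because, by \eqref{eq:hybrid}, the interaction enters each step only through the number of terms in an i.i.d.\ sum.
That number is $H(1+o_{\mathrm P}(1))$, and Lemma~\ref{lem:short} requires no rate for this convergence.
The same identity indicates the scope of the results.
It relies on multinomial resampling, and the constant $K_t$ grows with $t$, so we make no claim about other resampling schemes or about horizons that grow with $H$.
Also, errors are always measured from the target value $\E_{\pi_t}[\phi]$; limits around other, $H$-dependent centres are not classified here.

\end{document}
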